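\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\upsi}{\underline{\psi}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\omu}{\overline{\mu}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Short proofs of asymptotic consensus in the linear model\\ with delay and anticipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of Haskovec's two theorems on the linear consensus model
with delay $\tau>0$ and anticipation strength $\lambda\geq 0$.
For transmission-type delay, with at least three agents, positive row-stochastic weights and
$\lambda\tau\leq 1$, consensus follows by an induction in the unknowns $x$ and $x+\dot x$.
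The original hypothesis that one fixed pair of agents eventually realizes the group diameter is not needed.
For reaction-type delay, with nonnegative, symmetric, irreducible weights whose row sums are at most one
and with $(1+\lambda)\tau<1/2$, consensus follows by squaring and integrating one identity.
The bound on the row sums is the normalization used in the original proof, and we show that it cannot be omitted.
Both arguments give explicit exponential rates, and neither uses the stability theory of neutral equations.
\end{abstract}
\vspace{2mm}

\textbf{Keywords}: Consensus, delay, anticipation, neutral equations, exponential decay.
\vspace{2mm}

\textbf{Mathematics Subject Classification}: 34K40, 34K20, 93D50.

\section{Introduction}\label{sec:intro}

This note is concerned with $N\geq 2$ agents whose opinions $x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$,
attract each other with constant communication weights $\psi_{ij}\geq 0$.
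This is a linear version of the Hegselmann--Krause model \cite{HK}.
The information available to the agents is outdated by a time $\tau>0$, and they compensate by
linear extrapolation with strength $\lambda\geq 0$.
Haskovec \cite{Has} introduced two systems of this kind.

\begin{itemize}
\item \textbf{Transmission-type delay.} Each agent compares its present opinion with the extrapolated opinions of the others:
\begin{equation}\label{eq:trans}
  \dot x_i(t)=\sum_{j\neq i}\psi_{ij}\bigl(x_j(t-\tau)+\lambda\tau\dot x_j(t-\tau)-x_i(t)\bigr).
\end{equation}
\item \textbf{Reaction-type delay.} The agent's own opinion is delayed and extrapolated too:
\begin{equation}\label{eq:react}
  \dot x_i(t)=\sum_{j\neq i}\psi_{ij}\bigl(x_j(t-\tau)+\lambda\tau\dot x_j(t-\tau)
     -x_i(t-\tau)-\lambda\tau\dot x_i(t-\tau)\bigr).
\end{equation}
\end{itemize}
The equations hold for $i\in[N]$ and $t\geq 0$, and $x=(x_1,\dots,x_N)$ starts from a given history,
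\begin{equation}\label{IC}
  x=x^0 \quad\text{on } [-\tau,0],\qquad x^0\in C^1([-\tau,0];\R^{Nd}).
\end{equation}

Without anticipation, both systems are well understood.
For transmission delay and positive normalized weights, consensus is reached for every $\tau$,
even in the nonlinear model \cite{Has-SIADS}.
For reaction delay and symmetric weights, the exact delay threshold is known \cite{OM,BF}.
The two delays are combined in \cite{CHP}.
Anticipation without delay was studied by Shu and Tadmor \cite{ST}.
Extrapolation from past states, rather than from derivatives, leads to the retarded equations treated in \cite{AI,Guven}.

The closest work is \cite{Has}, which establishes consensus for \eqref{eq:trans} if $\lambda\tau\leq 1$
and for \eqref{eq:react} if $(1+\lambda)\tau<1/2$, under assumptions recalled in Section \ref{sec:main}.
The first proof there combines a Lyapunov functional, an a priori bound obtained by expanding the solution over
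all earlier delay intervals, and Barbalat's lemma. It also needs an extra hypothesis on the solution itself.
The second constructs a three-term functional, optimizes two parameters in it, and invokes the Lyapunov theorem
for neutral equations. We know of no other published proofs of these results.
The standard alternative would be to study the characteristic equation of each eigenmode.
For a neutral system one must then keep the roots uniformly away from the imaginary axis, and appeal
to the theorem that converts this into decay of solutions \cite{HVL}.

Our aim is to prove both theorems with none of these tools.
In each case we gather the terms of the underlying undelayed dynamics on the left-hand side
and estimate that side as a whole.
For \eqref{eq:trans} it is $u=x+\dot x$. The condition $\lambda\tau\leq 1$ says that the extrapolated opinion
is a convex combination of $x$ and $u$, so a common bound on their diameters passes from one delay interval to the next.
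For \eqref{eq:react} it is $\dot x+Lx$, where $L$ is the graph Laplacian.
Its square contains the term $|\dot x|^2$, which after integration absorbs the delay and the anticipation together.

The general ideas behind these steps are known.
Contraction of the diameter by a stochastic matrix is due to Dobrushin \cite{Dob} and is also used in \cite{Has,Has-SIADS}.
Comparison with an exponential is Halanay's method \cite{Hal}, applied to the case $\lambda=0$ in \cite{Has-SIADS}.
Writing a neutral equation as a differential equation coupled to a difference equation is a standard device, see \cite{KPJ}.
Bounding $x(t)-x(t-\tau)$ by the derivative in $L^2$ is the basic step of the input--output approach to delay systems \cite{KL,FS}.
Our contribution is the choice of formulations in which these ideas give the theorems of \cite{Has} in a few lines.
No result of the cited works is used in the proofs.

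Section \ref{sec:main} states the results, and Section \ref{sec:N2} uses two agents to explain two of the assumptions.
The proofs occupy Sections \ref{sec:trans} and \ref{sec:react}.

\section{Assumptions and main results}\label{sec:main}

On each interval $[n\tau,(n+1)\tau)$ the delayed terms are known, and both systems are linear ordinary differential equations.
Hence \eqref{IC} determines a unique global solution that is continuous and piecewise $C^1$.
Its derivative may jump at the multiples of $\tau$, where $\dot x$ denotes the derivative from the right.

For $v=(v_1,\dots,v_N)\in\R^{Nd}$ we write $|v|$ for the Euclidean norm and
\[
  \diam v:=\max_{i,k\in[N]}|v_i-v_k|.
\]
Note that $\diam$ is a seminorm. The group diameter and the mean opinion are
\[
  d_x(t):=\diam x(t),\qquad X(t):=\frac1N\sum_{i=1}^N x_i(t).
\]

\subsection{Transmission-type delay}

Here we set $\psi_{ii}:=0$ and assume that
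\begin{equation}\label{ass:trans}
  N\geq 3,\qquad \upsi:=\min_{i\neq j}\psi_{ij}>0,\qquad \sum_{j\neq i}\psi_{ij}=1\quad\text{for all } i\in[N].
\end{equation}
Since $(N-1)\upsi\leq 1$, the number $\gamma:=1-(N-2)\upsi$ lies in $(0,1)$.
Hence there is exactly one $\kappa\in(0,1)$ with
\begin{equation}\label{def:kappa}
  \gamma e^{\kappa\tau}=1-\kappa.
\end{equation}

\begin{theorem}\label{thm:trans}
Assume \eqref{ass:trans} and $\lambda\tau\leq 1$. Then every solution of \eqref{eq:trans}, \eqref{IC} satisfies
\[
  d_x(t)\leq Me^{-\kappa t}\quad\text{for } t\geq 0,\qquad
  M:=\max_{[-\tau,0]}\max\bigl\{\diam x^0,\ \diam(x^0+\dot x^0)\bigr\}.
\]
\end{theorem}

This contains \cite[Theorem 1]{Has}, which concludes $d_x(t)\to 0$ under the further hypothesis that
\begin{equation}\label{IJ}
  d_x(t)=|x_I(t)-x_J(t)|\quad\text{for some fixed } I,J\in[N] \text{ and all large } t.
\end{equation}
Remark \ref{rem:IJ} shows that \eqref{IJ} can fail.
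The rate $\kappa$ does not depend on $\lambda$, and \eqref{def:kappa} is the same equation
that gives the rate for $\lambda=0$ in \cite{Has-SIADS}.

\subsection{Reaction-type delay}\label{sec:main-react}

Here the matrix $(\psi_{ij})$ is nonnegative, symmetric and irreducible.
Its Laplacian $(Lv)_i:=\sum_{j\neq i}\psi_{ij}(v_i-v_j)$ is a symmetric operator on $\R^{Nd}$, with
\begin{equation}\label{form}
  v\cdot Lv=\frac12\sum_{i\neq j}\psi_{ij}|v_i-v_j|^2.
\end{equation}
Thus $L$ is positive semidefinite and, by irreducibility, its kernel consists of the vectors with $v_1=\dots=v_N$.
Let $\umu$ be its smallest positive eigenvalue and $\omu$ its largest eigenvalue. Under the normalization
\begin{equation}\label{norm}
  \sum_{j\neq i}\psi_{ij}\leq 1\quad\text{for all } i\in[N]
\end{equation}
we have $\omu\leq 2$, as one sees by inserting $|v_i-v_j|^2\leq 2|v_i|^2+2|v_j|^2$ into \eqref{form}.

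\begin{theorem}\label{thm:react}
Let $(\psi_{ij})$ be nonnegative, symmetric and irreducible, and let
\[
  q:=(1+\lambda)\tau\omu<1.
\]
This holds in particular if \eqref{norm} is satisfied and $(1+\lambda)\tau<1/2$.
Then every solution of \eqref{eq:react}, \eqref{IC} converges to the consensus value $X(0)$.
More precisely, with $\omega:=\min\{\umu/2,\ \tau^{-1}\ln(1/q)\}>0$,
\[
  \sum_{i=1}^N|x_i(t)-X(0)|^2\leq
  \frac{e^{-2\omega t}}{\umu}\left(x(0)\cdot Lx(0)+\int_{-\tau}^0|\dot x^0(s)|^2\dd s\right)
  \quad\text{for } t\geq 0.
\]
\end{theorem}

The case of \eqref{norm} with $(1+\lambda)\tau<1/2$ gives \cite[Theorem 2]{Has}.
The normalization is not printed in that statement. It enters at the start of its proof, where time is rescaled
and the diagonal entries are chosen to make $(\psi_{ij})$ bi-stochastic. Such a choice is possible exactly when \eqref{norm} holds.
Rescaling time also changes $\tau$, so the condition $(1+\lambda)\tau<1/2$ has to be read in the normalized units.
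Otherwise the statement is false, as we show in Section \ref{sec:N2react}.
The condition $q<1$ does not depend on the unit of time.

\section{The case of two agents}\label{sec:N2}

The two examples below, both with $d=1$, are not needed for the proofs.

\subsection{Transmission delay with $N=2$}

Let $\psi_{12}=\psi_{21}=1$ and $\lambda\tau=1$. Then \eqref{eq:trans} becomes
\[
  (x_1+\dot x_1)(t)=(x_2+\dot x_2)(t-\tau),\qquad (x_2+\dot x_2)(t)=(x_1+\dot x_1)(t-\tau).
\]
This is a pure difference equation for $x+\dot x$, which suggests the unknown used in Section \ref{sec:trans}.
It is solved by $x_1(t)=-x_2(t)=\cos(\pi t/\tau)$, so Theorem \ref{thm:trans} does not extend to $N=2$.

\subsection{Reaction delay with $N=2$}\label{sec:N2react}

Let $\psi_{12}=\psi_{21}=\pi$, $\lambda=0$ and $\tau=1/4$.
Then $x_1(t)=-x_2(t)=\cos(2\pi t)$ solves \eqref{eq:react}, because
\[
  \pi\,(x_2-x_1)(t-\tfrac14)=-2\pi\sin(2\pi t)=\dot x_1(t).
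\]
Thus $(1+\lambda)\tau<1/2$ does not imply consensus without a bound on the weights.
In this example $q=\pi/2$, which is the exact threshold for $\lambda=0$ \cite{OM,BF}.
In particular, the sufficient condition $q<1$, like that of \cite{Has}, is not sharp.

\section{Consensus with transmission delay -- proof of Theorem \ref{thm:trans}}\label{sec:trans}

Put $(Av)_i:=\sum_j\psi_{ij}v_j$. We first recall Dobrushin's estimate and its proof.

\begin{lemma}\label{lem:dob}
Under \eqref{ass:trans} we have $\diam(Av)\leq\gamma\diam v$ for all $v\in\R^{Nd}$.
\end{lemma}

\begin{proof}
Fix $i\neq k$. In rows $i$ and $k$ of $(\psi_{ij})$, subtract $\upsi$ from the $N-2$ entries in the columns $j\notin\{i,k\}$.
This leaves two nonnegative vectors $a$ and $b$, each with sum $\gamma$, and does not change the difference of the rows. Hence
\[
  |(Av)_i-(Av)_k|=\Bigl|\sum_j a_jv_j-\sum_l b_lv_l\Bigr|
  =\frac1\gamma\Bigl|\sum_{j,l}a_jb_l(v_j-v_l)\Bigr|\leq\gamma\diam v. \qedhere
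\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trans}]
Let $u:=x+\dot x$. As the rows of $(\psi_{ij})$ sum to one, \eqref{eq:trans} reads
\begin{equation}\label{eq:u}
  u(t)=A\bigl[(1-\lambda\tau)\,x(t-\tau)+\lambda\tau\,u(t-\tau)\bigr],\qquad t\geq 0.
\end{equation}
We show by induction on $n\geq 0$ that
\[
  \diam x(t)\leq Me^{-\kappa t}\quad\text{and}\quad\diam u(t)\leq Me^{-\kappa t}
  \qquad\text{for } -\tau\leq t<n\tau.
\]
For $n=0$ this follows from the definition of $M$. Assume it for $n$, and let $0\leq t<(n+1)\tau$.
The bracket in \eqref{eq:u} is a convex combination, so its diameter is at most $Me^{-\kappa(t-\tau)}$.
By Lemma \ref{lem:dob} and \eqref{def:kappa},
\[
  \diam u(t)\leq\gamma Me^{-\kappa(t-\tau)}=(1-\kappa)Me^{-\kappa t}.
\]
Since $e^tx(t)=x(0)+\int_0^te^su(s)\dd s$, it follows that
\[
  e^t\diam x(t)\leq M+M\int_0^t(1-\kappa)e^{(1-\kappa)s}\dd s=Me^{(1-\kappa)t}.
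\]
Both bounds therefore hold for $n+1$.
\end{proof}

\begin{remark}\label{rem:IJ}
Theorem \ref{thm:trans} covers solutions that violate \eqref{IJ}.
Take $N=3$, $d=1$, $\lambda\tau=1$, and $\psi_{j,j+1}=2/3$, $\psi_{j,j+2}=1/3$, with indices modulo $3$.
Let $\zeta$ be a primitive cube root of unity, and choose $z\in\mathbb{C}$ with $e^{z\tau}=(2\zeta+\zeta^2)/3$.
Then $z$ is not real. The functions $x_j(t):=\operatorname{Re}(\zeta^je^{zt})$ satisfy $x(t)=Ax(t-\tau)$ for all $t$,
and hence \eqref{eq:u}. Each difference $x_I-x_J$ has arbitrarily large zeros.
But $d_x$ never vanishes, because the three points $\zeta^je^{zt}$ are not collinear.
\end{remark}

\section{Consensus with reaction delay -- proof of Theorem \ref{thm:react}}\label{sec:react}

\begin{proof}[Proof of Theorem \ref{thm:react}]
System \eqref{eq:react} reads $\dot x(t)=-L[x(t-\tau)+\lambda\tau\dot x(t-\tau)]$. Adding $Lx(t)$ to both sides gives
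\begin{equation}\label{eq:key}
  \dot x(t)+Lx(t)=L\left[\int_0^\tau\dot x(t-s)\dd s-\lambda\tau\,\dot x(t-\tau)\right],\qquad t\geq 0.
\end{equation}
Fix $T\geq 0$ and put
\[
  \|f\|^2:=\int_0^Te^{2\omega t}|f(t)|^2\dd t,\qquad
  E(t):=x(t)\cdot Lx(t),\qquad
  H:=\int_{-\tau}^0|\dot x^0(t)|^2\dd t.
\]
For every $s\in[0,\tau]$ we have
\[
  \|\dot x(\cdot-s)\|^2=e^{2\omega s}\int_{-s}^{T-s}e^{2\omega t}|\dot x(t)|^2\dd t
  \leq e^{2\omega\tau}\bigl(\|\dot x\|^2+H\bigr).
\]
The bracket in \eqref{eq:key} combines these shifts with total absolute weight $\tau+\lambda\tau$, and $L$ has norm $\omu$.
The triangle (Minkowski) inequality and $qe^{\omega\tau}\leq 1$ therefore give
\begin{equation}\label{upper}
  \|\dot x+Lx\|^2\leq q^2e^{2\omega\tau}\bigl(\|\dot x\|^2+H\bigr)\leq\|\dot x\|^2+H.
\end{equation}
On the other hand, $2\dot x\cdot Lx=\dot E$ by symmetry, and $|Lx|^2\geq\umu E\geq 2\omega E$ by the definitions of $\umu$ and $\omega$.
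Expanding the square, we obtain
\begin{equation}\label{lower}
  \|\dot x+Lx\|^2\geq\|\dot x\|^2+\int_0^Te^{2\omega t}(\dot E+2\omega E)\dd t
  =\|\dot x\|^2+e^{2\omega T}E(T)-E(0).
\end{equation}
The finite quantity $\|\dot x\|^2$ cancels between \eqref{upper} and \eqref{lower}, which leaves
\[
  E(T)\leq e^{-2\omega T}\bigl(E(0)+H\bigr).
\]
Finally, $\sum_i(Lv)_i=0$ for every $v$, so $X(T)=X(0)$.
The projection of $x(T)$ onto $(\ker L)^\perp$ thus has the components $x_i(T)-X(0)$, and
$\umu\sum_i|x_i(T)-X(0)|^2\leq E(T)$.
\end{proof}

\end{document}
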